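# Qualitative POMDPs with Drifting Coefficients: Computing the Optimal Order of Magnitude up to Horizon 1/ε

Claude

*Autonomous unpublished manuscript*

## Abstract

We study undiscounted POMDPs of which only the kappa ranks are known. An outcome of rank $\kappa$ has probability within a factor $K$ of $\varepsilon^\kappa$, and the unknown coefficient may change with the history. We determine the order of magnitude of the least failure probability that a deterministic plan can guarantee. For every sufficiently large fixed $K$, and every horizon between a fixed power of $\log(1/\varepsilon)$ and $O(1/\varepsilon)$, this probability is either $\varepsilon^{k}$ up to logarithmic factors, for an integer $k$ that depends only on the ranks, or smaller than every power of $\varepsilon$. A finite exponent is at most exponential in the size of the specification. The exponent, finite or not, can be computed in exponential time, and deciding whether it is finite is EXPTIME-complete. The computation extends to expected total costs that are nonnegative powers of $\varepsilon$.

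## 1 Introduction

The designer of an agent can often say which events are normal, which are rare and which are very rare, without being able to supply probabilities. Kappa rankings [22] record this knowledge by attaching a power of a small parameter $\varepsilon$ to each event. Bonet and Pearl [3] proposed planning from such descriptions. For partially observable problems, they replace Bayesian updating by the kappa calculus and study the resulting Bellman equation under a fixed discount factor.

This leaves open what the ranks say about the process that is actually being controlled. Can the agent reach its goal with failure probability of order $\varepsilon$, of order $\varepsilon^2$, or below every power of $\varepsilon$? Without discounting there are two difficulties:

(a) A long succession of normal events can be less likely than one rare event, although the kappa calculus gives it rank 0. The ranks of individual plans therefore give the wrong answer.

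(b) Longer plans may tolerate more and more rare events. An algorithm has to recognize whether this improvement ever stops.

Known results suggest that the question should be undecidable. For fixed numerical probabilities, the optimal probability of success cannot be approximated [17], and one cannot decide whether it equals 1 [12]. The latter problem remains undecidable when the probabilities are fixed but only their supports are given [9].

We show that the question has a complete answer when the unknown coefficients may drift within a sufficiently wide constant range, plans are deterministic, and the horizon is at least polylogarithmic and at most $O(1/\varepsilon)$. Under these assumptions we (*i*) characterize the optimal exponent by a calculus that uses only ranks, (*ii*) prove that an exponent above an exponential threshold is infinite, and (*iii*) compute the exponent in exponential time. No restriction is placed on the observations, on the transition structure or on the agent's memory.

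Sect. 2 defines the model and states the main theorem. Sect. 3 introduces the calculus and turns its derivations into plans. Sect. 4 shows that no plan does better, and Sect. 5 treats infinite exponents. Sect. 6 gives the algorithm, and Sect. 7 discusses related work.

## 2 Order-of-Magnitude Specifications

A *specification* consists of

(S1) a set $S$ of $n\ge2$ ordinary states, an initial state $s_0\in S$, and two terminal states $\top$ (success) and $\bot$ (failure);

(S2) finite sets $U$ of controls and $O$ of observations;

(S3) for each $i\in S$ and $u\in U$, a kappa ranking $\kappa_{i,u}$ of the *outcomes* $(S\times O)\cup\{\top,\bot\}$, that is, a map into $\mathbb N\cup\{\infty\}$ that takes the value 0.

Separate transition and observation rankings as in [3] give $\kappa_{i,u}(j,o)=\psi_{i,u}(j)+\vartheta_{j,u}(o)$. An inapplicable control can be sent to $\bot$. Let $m$ be the number of outcomes and let $\bar\kappa\ge1$ bound the finite ranks. Ranks are written in binary.

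A *plan* is a finite tree with a control at each inner node and a child for each observation. Its *length* is its depth. A run stops at a terminal state or at a leaf, and it *fails* unless it stops at $\top$.

A *$K$-environment* chooses at each step, as a function of the whole past, a distribution $p$ on outcomes such that

$$K^{-1}\varepsilon^{\kappa_{i,u}(\omega)}\le p(\omega)\le K\varepsilon^{\kappa_{i,u}(\omega)}.$$

Here $i$ and $u$ are the current state and control, and $\varepsilon^\infty=0$. We assume $K\ge2m$ and $\varepsilon\le1/m$, so that environments exist. Define

$$F_{K,T}(\varepsilon)\doteq\min_{\text{plans of length}\le T}\ \ \sup_{K\text{-environments}}\Pr(\text{failure}).$$

All asymptotic statements about probabilities refer to $\varepsilon\to0$, with the specification and $K$ fixed.

**Example 1:** There are two states and one observation, and $s_0=1$. The control `wait` takes state 1 to either state with rank 0. It takes state 2 to itself with rank 0 and to $\bot$ with rank 1. The control `commit` takes 1 to $\bot$ and 2 to $\top$. The kappa calculus gives failure rank 0 under every plan. Yet waiting $N$ times and then committing fails with probability at most $(1-1/K)^N+KN\varepsilon$. The optimum is $\Theta(\varepsilon\log(1/\varepsilon))$. □

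**Example 2:** The agent must report a hidden bit, using a sensor that errs with rank 1. The majority of $2k+1$ readings is wrong with probability $O(\varepsilon^{k+1})$, so no finite exponent is optimal. If the bit can also flip after each reading with rank $s\ge1$, the improvement stops at $\varepsilon^s$. □

**Theorem 1** *For every specification there are $k^*\in\mathbb N\cup\{\infty\}$ and $K_0$ with the following properties.*

*(a) Let $K\ge K_0$ and $\log^{6n+3}(1/\varepsilon)\le T=O(1/\varepsilon)$. If $k^*$ is finite, then*

$$\Omega(\varepsilon^{k^*})\le F_{K,T}(\varepsilon)\le\varepsilon^{k^*}\log^{O(1)}(1/\varepsilon).$$

*If $k^*=\infty$, then $F_{K,T}(\varepsilon)=O(\varepsilon^k)$ for every $k$.*

*(b) If $k^*$ is finite, then $k^*\le\bar\kappa\,2^{O(n^3\log n)}$.*

*(c) The exponent $k^*$ can be computed in exponential time. Deciding whether it is finite is EXPTIME-complete.*

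Example 1 shows that the logarithmic factor cannot be omitted.

## 3 Foundations

### 3.1 Rank Matrices

Fix an integer $k\ge0$, called the *order*. A *matrix* $R$ has a *type*, which is $S$, $\{\top\}$ or $\{\bot\}$. It is a set of triples $(i,j,s)$ with $i\in S$, $j$ in the type and $0\le s\le k$, subject to the condition

$$(i,j,s)\in R,\quad 1\le s\le s'\le k\quad\Longrightarrow\quad(i,j,s')\in R.$$

Thus a matrix records, for each pair of states, whether rank 0 is possible and which positive rank is the least possible. There are at most $\Lambda\doteq3(2k+2)^{n^2}$ matrices. Those of type $S$ are *live* and the others are *terminal*. For live $R$, the product

$$RR'\doteq\{(i,j',s+s'):(i,j,s)\in R,\ (j,j',s')\in R',\ s+s'\le k\}$$

has the type of $R'$. It is associative and distributes over unions. We put $I_A\doteq\{(i,i,0):i\in A\}$ and $I\doteq I_S$.

The relation $R^0\doteq\{(i,j):(i,j,0)\in R\}$ consists of the *normal pairs* of $R$. A *cover* of a live matrix $R$ is a list of nonempty rectangles $P_l\times Q_l$ whose union is $R^0$. The *width* of $R$ is the least length of a cover. It is at most $n$.

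### 3.2 Moves

A *move* is a set of matrices, called its *branches*, such that every $i\in S$ begins a normal pair of some branch. A move describes a subroutine, and the branch is what the agent knows when the subroutine returns.

The set $\mathcal M_0$ of basic moves has one move for each control $u$. Its branch for an observation $o$ is the least matrix containing the triples $(i,j,\kappa_{i,u}(j,o))$ of rank at most $k$. Its two terminal branches are defined likewise. The set $\mathcal M_0$ also contains $\{I\}$ and the move `quit`, which sends every state to $\bot$ with rank 0. Two operations produce further moves.

**Chains.** Take a finite automaton whose initial state is not final. Each nonfinal state carries a move and has a successor for each branch of that move. Terminal branches lead to final states. The automaton must be *proper*: for each nonfinal state and each $j\in S$, some path to a final state has a product in which $j$ begins a normal pair. The resulting *chain* is the set of products along paths from the initial state to final states.

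**Repeats.** Split a move into disjoint sets $b$ and $x$, with all branches in $b$ live. Put $B=\bigcup b$ and $B^*=\bigcup_{t\ge0}B^t$, and let $E=B^\omega$ be the idempotent power of $B$, where $\omega\ge1$. A *recurrent class* is a strongly connected component of $B^0$ that no edge of $B^0$ leaves and in which no normal pair of a branch in $x$ begins. Let $\Gamma$ be the union of these classes. Each state of $\Gamma$ lies on a cycle of $B^0$. The *repeat* is

$$\operatorname{Rep}(b,x)\doteq\{B^*R:R\in x\}\cup\{EI_\Gamma E\}. \tag{1}$$

It describes executing the move until a branch in $x$ occurs or many rounds have passed. It is a move, since from every state normal pairs lead into $\Gamma$ or through a branch in $x$.

Let $\mathcal M_{d+1}$ consist of the chains and repeats over $\mathcal M_d$. One-step chains show that $\mathcal M_d\subseteq\mathcal M_{d+1}$. A move is *winning* if all its triples that begin at $s_0$ end at $\top$.

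We also need auxiliary classes $\mathcal M_d^+\supseteq\mathcal M_d$. They are defined in the same way, except that each class is closed under unions of moves, a branch of an automaton may have several successors, and $b$ and $x$ may overlap. These choices will be made by a *coin*: an extra control that preserves the state and returns one of two observations, both of rank 0. The environment may bias the coin like any other control.

### 3.3 From Moves to Plans

**Theorem 2** *If $\mathcal M_d$ contains a winning move of order $k$, then for every $K$ there are plans of length $O(\log^{2d}(1/\varepsilon))$ that fail with probability at most $\varepsilon^{k+1}\log^{O(1)}(1/\varepsilon)$ in every $K$-environment. The same holds for $\mathcal M_d^+$ and plans with a coin.*

*Proof:* The *rank* of a run is the sum of the ranks of its outcomes. For a plan of length $1\le T\le1/\varepsilon$, the expectation of $(T\varepsilon)^{-\text{rank}}$ is at most $(1+Km/T)^T$. Hence

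$$\Pr(\text{rank}\ge t)\le e^{Km}(T\varepsilon)^t. \tag{2}$$

For each move we construct plans of the stated length that end by announcing a branch, or nothing. A run from $i$ to $j$ of rank $s$ is *faithful* if $s>k$ or if it announces a branch containing $(i,j,s)$. Call a probability *negligible* if it is smaller than every power of $\varepsilon$. We maintain two properties, for every starting state $i$ and every environment:

(R1) Unfaithful runs have negligible probability.

(R2) For each branch $R$ and each $(i,j)\in R^0$, the run has rank 0, ends at $j$ and announces $R$ with probability at least some $p>0$ independent of $\varepsilon$.

Basic moves have these properties, and unions are handled by the coin.

For a chain, follow the automaton for at most $\lceil\log^2(1/\varepsilon)\rceil$ rounds, and announce the product on reaching a final state. Stop if a round announces nothing. By properness and (R2), there is always a probability bounded away from zero of finishing within a bounded number of rounds. Running out of rounds is therefore negligible. Both properties follow.

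For a repeat, execute the move for at most $N=\Theta(\log^2(1/\varepsilon))$ rounds, where $(k+1)\omega$ divides $N$. Announce $B^*R$ on leaving through $R\in x$, and announce $EI_\Gamma E$ after $N$ rounds in $b$. Only the last announcement needs an argument.

Divide the rounds into $k+1$ equal blocks. By (R2), it is negligible that a block is completed without visiting $\Gamma$. A run of rank at most $k$ has a block of rank 0. If this block has faithful rounds and visits $\Gamma$, it ends in $\Gamma$. Since $I_\Gamma\subseteq E$, this proves (R1).

For (R2), let $(i,j_0),(j_0,j)\in E^0$ with $j_0\in\Gamma$. The first $\omega$ rounds lead to $j_0$ with rank 0 with probability bounded away from zero. By (2) and (R1), with probability tending to 1 the next $N-2\omega$ rounds are faithful and have rank 0. They then stay in $b$ and end at some $j_1$ with $(j_0,j_1)\in E^0$. Recurrence gives $(j_1,j_0)\in E^0$, so $(j_1,j)\in E^0$. The last $\omega$ rounds thus reach $j$ with rank 0 with probability bounded away from zero.

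Finally, a faithful failing run of a winning move from $s_0$ has rank above $k$. Apply (2). □

## 4 The Lower Bound

We now extract a winning move from any sufficiently reliable plan. Against a suitable environment, each step of a plan can raise the cost-to-go only slightly, compared with how much it can lower it. We preserve this property while reducing the width of the branches from $n$ to 0.

### 4.1 Gains and Losses

Fix $\theta\in(0,1]$ and a finite set $\mathcal J$ of nonnegative vectors on $S$, each extended by $J(\top)=0$ and $J(\bot)=1$. Write $J(Q)\doteq\max_{j\in Q}J(j)$.

A *source* is a pair $(J,w)$, where $J\in\mathcal J$ and $w$ is a nonnegative weight vector on $S$. Relative to this source, a matrix $R$ with a *target* $J'\in\mathcal J$ has a *loss* $L(R,J')$. It is the maximum of 0 and the numbers

$$w_i\,(J'(j)-J(i))\quad\text{for }(i,j,0)\in R,\qquad\quad w_i\theta^sJ'(j)\quad\text{for }(i,j,s)\in R,\ s\ge1.$$

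Its *gain* $G(R,J')$ is the maximum of 0 and the numbers $w_i(J(i)-J'(j))$ for $(i,j)\in R^0$. A live matrix carries the weights forward to

$$w^R_j\doteq\max\{w_i\theta^s:(i,j,s)\in R\},\qquad\max\emptyset=0.$$

**Lemma 3** *Let $(R,J')$ have loss $L_1$ from $(J,w)$, and let $(R',J'')$ have loss $L_2$ and gain $G_2$ from $(J',w^R)$. Then $(RR',J'')$ has loss at most $L_1+L_2$ and gain at least $G_2-L_1$ from $(J,w)$.*

*Proof:* Consider a triple composed of $(i,j,s)\in R$ and $(j,j',s')\in R'$. If $s'\ge1$, its loss term is at most $w^R_j\theta^{s'}J''(j')\le L_2$. If $s'=0$, its loss term is that of $(i,j,s)$ plus $w_i\theta^s(J''(j')-J'(j))$, which totals at most $L_1+L_2$.

Suppose $G_2>0$ is attained at $(j,j')$, and choose $(i,j,s)\in R$ with $w^R_j=w_i\theta^s$. If $s\ge1$, then $G_2\le w_i\theta^sJ'(j)\le L_1$ and there is nothing to prove. If $s=0$, the pair $(i,j')$ gains $w_i(J(i)-J'(j))+G_2\ge G_2-L_1$. □

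A move is *marked* if each branch has a target. Its loss and gain are the maxima over its branches. If a live branch with target $J'$ also has a cover, its *solid gain* is the maximum of 0 and the numbers $w_i(J(i)-J'(Q_l))$ for $i\in P_l$. The solid gain of a terminal branch is its gain, and that of a move is again the maximum over branches. Solid gain never exceeds gain.

A construction may produce the same matrix with several targets or covers. We then keep one with the largest gain or solid gain, as appropriate. This does not increase the loss.

The induction concerns the following property.

> $H(r,\eta,d)$: for every source with $w\ne0$, some marked move in $\mathcal M_d$, with covers of length at most $r$ on its live branches, has loss strictly less than $\eta$ times its solid gain.

We call such a move *good* at the source. A *tree move* is a chain over $\mathcal M_d$ whose automaton is a tree. Grafting a tree move $a'$ onto a live branch $R$ of a tree move replaces $R$ by the products $RR'$, $R'\in a'$. The result is again a tree move.

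### 4.2 Reducing the Width

**Lemma 4** *Assume $H(r,\eta,d)$, where $1\le r\le n$ and $c\doteq18n\Lambda\eta\le1/4$. Let $(J_0,v)$ be a source with all weights positive, and let $\rho>0$. Suppose that, from this source, every marked tree move satisfies*

$$\text{gain}\le2\rho+\text{loss}/c. \tag{3}$$

*Then some chain over $\mathcal M_{d+2}$ has all its live branches of width less than $r$ and can be marked with loss at most $c\rho$.*

*Proof:* The symbols $L$ and $G$ refer to the source $(J_0,v)$.

*Step 1: a safe set of matrices.* Put $\gamma=18n\eta\rho=c\rho/\Lambda$. Let $\mathcal R_t$ be the set of branches of those tree moves that can be marked with loss at most $t\gamma$. These sets increase with $t$ and contain $I$. Fix $t<\Lambda$ with $\mathcal R_t=\mathcal R_{t+1}$, and call this set $\mathcal R$. A move in $\mathcal M_d$, with covers of length at most $r$, is *safe* at $R$ if $RR'\in\mathcal R$ for all its branches $R'$.

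Let $R\in\mathcal R$ be live with $v^R\ne0$, and let $L(R,J)\le c\rho$. Some marked tree move of loss at most $c\rho$ contains $(R,J)$, so (3) gives

$$G(R,J)\le3\rho. \tag{4}$$

Take a good move at $(J,v^R)$, with solid gain $g$, and graft it onto $R$. Lemma 3 and (3) give $g-c\rho\le3\rho+\eta g/c$, whence $g\le8\rho$. The good move therefore has loss less than $8\eta\rho$. If moreover

$$L(R,J)\le t\gamma+10n\eta\rho, \tag{5}$$

then the grafted branches have loss at most $(t+1)\gamma$, and the good move is safe at $R$. Every $R\in\mathcal R$ has a target that satisfies (5).

*Step 2: following the rectangles.* A *vertex* is a live $R\in\mathcal R$ together with a cover $P_l\times Q_l$, $l=1,\dots,r$. It has $v^R\ne0$, and hence has a safe move. Let $R'$ be a live branch of a safe move, with cover $P'_{l'}\times Q'_{l'}$. Draw an arrow $l\to l'$ when $Q_l$ meets $P'_{l'}$. Then

$$(RR')^0=\bigcup_{l\to l'}P_l\times Q'_{l'}. \tag{6}$$

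Call $R'$ *inner* if the arrows contain a matching of size $r$. In that case renumber its rectangles so that $l\to l$ for all $l$. The branch leads to the vertex $RR'$ whose $l'$th rectangle is $\bigl(\bigcup_{l\to l'}P_l\bigr)\times Q'_{l'}$.

All other branches, including the terminal ones, are *outer*. For a live outer branch, König's theorem gives fewer than $r$ nodes of the bipartite graph that meet all the arrows. The terms of (6) at one node form one rectangle, so $RR'$ has width less than $r$.

We will use the following consequence of the rectangle structure.

> (∗) If a nonempty path of inner branches has arrows $l_0\to\dots\to l_p$, then some state of the first set $Q_{l_0}$ is joined along the path by normal pairs to every state of the last set $Q_{l_p}$.

A safe move is *idle* at a vertex if its inner branches have only the arrows $l\to l$, and no normal pair of an outer branch begins in $\bigcup_lQ_l$. An idle move has at least one inner branch.

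*Step 3: from every vertex, inner branches of safe moves lead to a vertex with a safe move that is not idle.* Otherwise there is a closed, strongly connected set $X$ of vertices at which all safe moves are idle. We derive a contradiction.

The sets $P_l$ are constant on $X$. At a vertex of $X$, every $j\in Q_l$ begins a normal pair in some branch of any given safe move. That branch is inner and has $j\in P'_l$. It follows that the sets $Q_l$ are disjoint.

The number $u_l\doteq\min_{j\in Q_l}v^R_j$ cannot decrease along an inner branch, so it too is constant on $X$. If $j\in P'_l$, then every state of $Q'_l$ receives weight at least $v^R_j$. Hence $v^R_j=u_l$ for all $j\in Q_l$.

Consider the pairs formed by a vertex of $X$ and a target $J$ with $L(R,J)\le(t+1)\gamma$. Define

$$\phi\doteq\max_{j\notin\bigcup_lQ_l}v^R_jJ(j),\qquad\Phi\doteq\phi+\sum_{l=1}^ru_lJ(Q_l).$$

States outside $\bigcup_lQ_l$ are reached only by triples of positive rank, so $0\le\phi\le\rho$. If $u_l=v_i$ for some $i\in P_l$, then $u_lJ(Q_l)-v_iJ_0(i)$ lies in $[-3\rho,\rho]$ by (4). Otherwise the weights on $Q_l$ come from triples of positive rank, and $0\le u_lJ(Q_l)\le\rho$. Thus $\Phi$ varies by at most $5n\rho$ over all the pairs.

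Choose a pair that minimizes $L(R,J)+2\eta\Phi$. Comparison with a pair of loss at most $t\gamma$ shows that it satisfies (5). A good move at $(J,v^R)$ is therefore safe, and hence idle. Let $g>0$ be its solid gain. Its loss is less than $\eta g$.

Following any inner branch to its target gives another of our pairs. The loss grows by less than $\eta g$, and each term $u_lJ(Q_l)$ grows by at most $\eta g$. The new value of $\phi$ is at most $\eta g$, because the branch enters states outside $\bigcup_lQ'_l$ only with positive rank.

Let the solid gain be attained at a state $j$. If $j\in Q_l$, it is attained on the $l$th rectangle of an inner branch, and following this branch lowers $u_lJ(Q_l)$ by at least $g$. If $j\notin\bigcup_lQ_l$, then $\phi\ge g$, and we follow any inner branch. In both cases $\Phi$ falls by at least $g-(r+1)\eta g\ge g/2$. So $L+2\eta\Phi$ strictly decreases, a contradiction.

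*Step 4: building the chain.* At each vertex choose a safe move that is not idle, if there is one. Otherwise choose a safe move with an inner branch that leads closer to such a vertex. In the graph of the chosen inner branches, every bottom strongly connected component contains a vertex whose move is not idle. Select one *base* vertex in each such component.

Consider a base vertex $(R,\{P_l\times Q_l\})$ where $R$ has width $r$. An *excursion* executes the chosen moves from this vertex until it returns or takes an outer branch. This automaton is proper: every state begins a normal pair that either belongs to an outer branch or enters a rectangle, and in the second case (∗) leads back to the base.

Let $b$ be the set of products of returning excursions and $x$ the set of products of the others. Then $b\cup x\in\mathcal M_{d+1}$. For $R'\in b$ we have $RR'=R$. For $R'\in x$, the matrix $RR'$ belongs to $\mathcal R$ and is terminal or has width less than $r$. So $b$ and $x$ are disjoint, and $\operatorname{Rep}(b,x)\in\mathcal M_{d+2}$.

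This repeat has fewer than $r$ recurrent classes. Indeed, a recurrent state begins a normal pair of a returning excursion. The last step of that excursion enters a whole rectangle, so every class contains some $Q_l$. If there were at least $r$ classes, every $Q_l$ would lie in a class of its own. Now take an excursion through the move that is not idle. By (∗), we can choose it to join a state of some $Q_l$ by normal pairs either to $Q_{l'}$ with $l'\ne l$ or to an outer branch. Both contradict recurrence.

Next multiply the branches (1) on the left by $R$. Since $RB^*=R$, a branch $B^*R'$ gives $RR'$. The last branch gives the empty matrix if $b=\emptyset$, and otherwise gives $RI_\Gamma E\subseteq R$. Its loss is thus at most that of $R$ for the same target. Each row of $R^0$ is closed under $B^0$, so it meets $\Gamma$ in a union of recurrent classes. Also, $E^0$ maps each class onto itself. Hence $RI_\Gamma E$ is covered by one rectangle per class and has width less than $r$.

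The required chain starts with a safe move at $I$. A live branch whose cover has length $r$ is a vertex, and the chain stops on every other branch. From a vertex it executes the chosen moves until it takes an outer branch or reaches a base. At a base of width $r$ it executes the repeat and stops. At a base of smaller width it stops at once. Properness follows from (∗) as before. All live branches have width less than $r$, and every branch has a target with loss at most $t\gamma\le c\rho$. □

**Lemma 5** *If $1\le r\le n$ and $18n\Lambda\eta\le1/4$, then $H(r,\eta,d)$ implies $H(r-1,54n\Lambda\eta,d+3)$.*

*Proof:* Put $c=18n\Lambda\eta$ and fix a source $(J,w)$ with $w\ne0$. Among the marked tree moves with $\text{loss}<c\cdot\text{gain}$, choose one, $a$, of largest gain $\rho$. It exists because good moves qualify and gains take finitely many values. Every marked tree move then has gain at most $\max(\rho,\text{loss}/c)$.

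Let $(R_0,J_0)$ be a live branch of $a$. Graft onto it a marked tree move that has gain $G$ and loss $L$ from $(J_0,w^{R_0})$. Lemma 3 gives $G-c\rho\le\rho+L/c$, so (3) holds at this source. It still holds for the positive weights $v_j=\max(w^{R_0}_j,\tau)$, where $\tau>0$ and $\tau J_0(S)\le\rho$.

Continue each live branch of $a$ with the chain given by Lemma 4. The result belongs to $\mathcal M_{d+3}$ and has loss at most $2c\rho$. A cover $P_l\times Q_l$ of a branch $R$ of the continuation gives a cover of $R_0R$ that is no longer: replace $P_l$ by its preimage under $R_0^0$ and discard empty rectangles.

If the gain $\rho$ of $a$ is attained on a terminal branch, it is retained. Otherwise $\rho=w_i(J(i)-J_0(j))$ for some $(i,j)\in R_0^0$. The state $j$ begins a normal pair of the continuation. Let $Q$ be the column set of a rectangle containing this pair, or the terminal state at which it ends, and let $J'$ be the target. Since $w_i\le v_j$, we have $w_i(J'(Q)-J_0(j))\le c\rho$.

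The solid gain is therefore at least $(1-c)\rho$. Since $2c\rho<3c(1-c)\rho$, the lemma follows. □

### 4.3 From Plans to Moves

**Theorem 6** *Suppose that $\mathcal M_{3n+1}$ contains no winning move of order $k$. Put $\eta=\frac12(54n\Lambda)^{-n}$ and let $K\ge4m/\eta$. Then every plan of length at most $T$, with or without a coin, fails in some $K$-environment with probability at least $\frac12e^{-m\varepsilon T}(\eta\varepsilon)^k$.*

*Proof:* Put $\delta=\eta/(2m)$ and $\theta=\eta\varepsilon$, and fix $\tau>0$. Regard each leaf as executing `quit`. Working up from the leaves, we assign a vector $J$ to each node.

Fix a node and a state $i$. An outcome $(j,o)$ has the value that the vector at child $o$ assigns to $j$, while $\top$ and $\bot$ have values 0 and 1. Give an outcome of rank $s\ge1$ the coefficient $\varepsilon^s$. Give each outcome of rank 0 the coefficient $\delta$, except for one of largest value, whose coefficient makes those of rank 0 sum to 1. Let $J(i)$ be $\tau$ plus the sum of coefficients times values.

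Let $h$ and $\ell$ be the largest and smallest values of outcomes of rank 0, and let $y$ be the contribution of the other outcomes. Then $J(i)>h-m\delta(h-\ell)+y$, so

$$J(i)-\ell>\tfrac12(h-\ell)+y.$$

Hence $h-J(i)<\eta(J(i)-\ell)$. For an outcome of rank $s\ge1$, the product of $\theta^s$ and its value is at most $\eta y<\eta(J(i)-\ell)$.

Let $\mathcal J$ be the set of vectors at all nodes. Mark the basic move at each node with the vectors at its children, and cover each live branch by its columns. The preceding inequalities, multiplied by $w_i$, give $H(n,\eta,0)$. Applying Lemma 5 $n$ times gives $H(0,1/2,3n)$.

Suppose that the root vector has $J(s_0)<\theta^k/2$. Let $w$ be the indicator of $s_0$. We grow a tree of moves from $(I,J)$. At a live product $R$ with target $J'$ and $w^R\ne0$, execute a good move of width 0 at $(J',w^R)$. We maintain that the *load* $\max_jw^R_jJ'(j)$ is below $\theta^k/2$.

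The gain of the good move is at most the load, and so is its loss. Its live branches have no normal pairs. Consequently their new load is at most that loss, and they increase the least rank of a triple beginning at $s_0$. The construction thus ends within $k+1$ steps, with $w^R=0$ at every live leaf.

No terminal leaf contains a triple from $s_0$ to $\bot$. Such a triple would give the last move a loss of at least $\theta^k$ if its last factor has positive rank, and of at least $\theta^k$ minus the load otherwise. Both exceed the load. We have built a winning move in $\mathcal M_{3n+1}$, contrary to the hypothesis.

Therefore $J(s_0)\ge\theta^k/2$, and this persists as $\tau\to0$. The coefficients at each node and state sum to a number in $[1,1+m\varepsilon]$. Normalizing them gives a $K$-environment in which the failure probability is at least $(1+m\varepsilon)^{-T}\theta^k/2$. □

Define $k^*$ as the least order at which $\mathcal M_{3n+1}$ has no winning move, or $\infty$ if there is no such order. Theorems 2 and 6 prove Theorem 1(a). They also show that the coin and greater depth add nothing.

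**Corollary 7** *If some $\mathcal M_d^+$ contains a winning move of order $k$, then so does $\mathcal M_{3n+1}$.*

*Proof:* The plans of Theorem 2 have polylogarithmic length and fail with probability $o(\varepsilon^k)$. Apply Theorem 6. □

## 5 Infinite Exponents

We next show that a winning move of sufficiently large order yields winning moves of all larger orders.

Let $[R]_D$ be obtained from the triples of $R$ of rank at most $D$ by replacing every positive rank with the sign $+$. We call such objects *patterns*, and write $[R]$ when no triple is discarded. Patterns multiply like matrices, with $0+0=0$ and every other sum equal to $+$. Write $X\preceq X'$ if $X\subseteq X'$ and the two patterns have the same type and the same normal pairs. Then

$$[RR']\preceq[R][R'],\qquad[R]_D[R']_{D'}\preceq[RR']_{D+D'}, \tag{7}$$

where the second relation requires $D+D'$ to be at most the order.

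A matrix $\hat R$ of order $k$ is a *$C$-lift* of a matrix $R$ of order $k_0$ if $[\hat R]\preceq[R]_C$. Thus every least positive rank that exceeds $C$ in $R$ exceeds $k$ in $\hat R$. A move $\hat a$ is a $C$-lift of $a$ if each branch of $\hat a$ lifts some branch of $a$, and each branch of $a$ has a lift in $\hat a$. A lift of a winning move is winning.

We use two standard results. A nondeterministic Büchi automaton with $q$ states has an equivalent deterministic parity automaton with $2^{O(q\log q)}$ states [18]. In a finite parity game, one player has a winning strategy that depends only on the current position [6]. The game in the following proof adapts the one that Bojańczyk [2] introduced for limitedness.

**Lemma 8** *There is $\lambda=2^{O(n^2\log n)}$ such that, whenever $\bar\kappa\lambda^d\le k_0\le k$, every move of order $k_0$ in $\mathcal M_d$ has a $\bar\kappa\lambda^d$-lift of order $k$ in $\mathcal M_d^+$.*

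*Proof:* Each basic move is lifted by its version of order $k$. Suppose that all moves in $\mathcal M_d$ have $C$-lifts and that $\lambda C\le k_0$.

*Repeats.* Lift $b\cup x$. Let $\hat b$ and $\hat x$ consist of the branches that lift members of $b$ and of $x$, respectively. Then $[\hat B]\preceq[B]_C$, and the set $\Gamma$ is unchanged.

A walk in $[\hat B]$ can be shortened to fewer than $2n$ edges without changing its endpoints or its sign. Hence $\hat B^*\hat R$ is a $2nC$-lift of $B^*R$ whenever $\hat R$ is a $C$-lift of $R$.

Choose $N\ge2n^2$ with $B^N=E$ and $\hat B^N=\hat E$. Consider a walk of length $N$ in $[\hat B]$ that begins or ends at some $j\in\Gamma$. The state $j$ lies on a normal cycle of length $p\le n$. Shorten the walk to fewer than $2n^2$ edges, keeping its endpoints, its sign and its length modulo $p$. Then restore the length $N$ using the normal cycle. This shows that $\hat EI_\Gamma\hat E$ is a $4n^2C$-lift of $EI_\Gamma E$. So $\operatorname{Rep}(\hat b,\hat x)$ is a $4n^2C$-lift of $\operatorname{Rep}(b,x)$.

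*Chains.* Fix a $C$-lift of the move at each nonfinal state of the given automaton. A *configuration* is a pair $(q,R)$, where $R$ is the product along a path from the initial state to $q$.

Put $\Delta=(W+1)C$, where $W=2^{O(n^2\log n)}$ is specified below and depends only on $n$. Let $Y_D$ be the set of patterns $X$ such that $X\preceq[R]_D$ for some nonfinal configuration $(q,R)$. These sets increase with $D$, and there are at most $4^{n^2}$ live patterns. So we can choose $D\le4^{n^2}\Delta$ with $Y_D=Y_{D+\Delta}$. Call this set $Y$. Let $Z$ be the set of patterns $X$ such that $X\preceq[R]_{D+\Delta}$ for some final configuration. We take $\lambda=(4^{n^2}+1)(W+1)$, so that $D+\Delta\le\lambda C$.

A lifted move is *allowed* at a pattern $X$ if $X[\hat R']\in Y\cup Z$ for all its branches $\hat R'$. We build a new automaton. It has a nonfinal state for each matrix of order $k$ whose pattern is in $Y$, and a separate final state for each matrix whose pattern is in $Z$. It starts at $I$. At $\hat R$ it executes the union of the lifted moves allowed at $[\hat R]$. A branch $\hat R'$ leads to the one or two states for $\hat R\hat R'$, which exist by (7).

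> *Claim.* Let $(q,R)$ be a nonfinal configuration with $[\hat R]\preceq[R]_D$, and let $\Pi$ be the product along an old path from $q$ to a final state. Then the new automaton has a path from the nonfinal state $\hat R$ to a final state whose product $\hat\Pi$ satisfies $\hat\Pi^0=\Pi^0$ and $[\hat R\hat\Pi]\preceq[R\Pi]_{D+\Delta}$.

The claim shows that every new nonfinal state has an allowed move and that the new automaton is proper. Applied at $I$, it shows that every old branch has a $(D+\Delta)$-lift among the new ones. Every new branch is such a lift by the definition of $Z$. It remains to prove the claim.

Two players, Planner and Tracker, play on positions $(X,V)$, where $X$ is a pattern and $V$ is a relation. They start at $([\hat R],I^0)$. A round has three parts.

1. Planner chooses a lifted move allowed at $X$ and one of its branches $\hat R'$.
2. Tracker chooses a set of *links*. A link consists of triples $(i,j,\sigma)\in X$ and $(j,j',\sigma')\in[\hat R']$, and leads from the first of them to $(i,j',\sigma+\sigma')$. He must include every link with $\sigma=\sigma'=0$. A link is *costly* if $\sigma'=+$.
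3. The pattern $X$ becomes the set of triples to which the links lead, and $V$ becomes $V(\hat R')^0$.

Planner wins if, after a round, $V=\Pi^0$ and $X\preceq[R\Pi]_{D+\Delta}$. Failing that, she loses if $X\notin Y$ or if she has no legal choice. A *thread* is a sequence of consecutive links, one per round. Planner wins an infinite play if some thread has infinitely many costly links.

The last condition is recognized by a Büchi automaton with $O(n^2)$ states, which guesses the thread. Its determinization turns the game into a finite parity game with at most $M=2^{O(n^2\log n)}$ positions at which a round begins. Put $W=2n^2M$.

Suppose that Tracker has a positional winning strategy. In a play that follows it, no thread has more than $W$ costly links. Otherwise two of them would leave the same triple at the same position, and Planner would win by repeating the intervening rounds forever.

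Let Planner follow the old path, choosing the lift of each move and a lift of each branch. Suppose the old path has reached the configuration $(q_s,R_s)$ and the game has reached the pattern $X_s$. Every triple of $X_s$ ends a thread. The thread starts at a triple whose old rank is at most $D$, and each of its costly links has old rank at most $C$. The normal pairs agree, so

$$X_s\preceq[R_s]_{D+WC}.$$

If $q_s$ is nonfinal, then $X_s\in Y$, and (7) shows that the next lifted move is allowed. When the old path ends, Planner wins. This contradiction shows that Planner has a winning strategy.

Let her play it against the following Tracker. He maintains the actual product $\hat R_s$ of $\hat R$ and the branches chosen so far. He associates with each pattern triple the least rank that it represents, and keeps exactly the links whose two ranks add up to the rank of the resulting triple of $[\hat R_{s+1}]$. Then $X_s=[\hat R_s]$ throughout. Ranks never decrease along a thread and increase at costly links, so a thread has at most $k$ costly links. Planner must therefore win after finitely many rounds. Her choices form the required path. □

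Put $k_0=\bar\kappa\lambda^{3n+1}$. If $k^*>k_0$, then $\mathcal M_{3n+1}$ has a winning move of order $k_0$. Lemma 8 and Corollary 7 give one of every larger order, so $k^*=\infty$. This proves Theorem 1(b).

## 6 Computational Issues

There may be doubly exponentially many moves, but we need not list them. For a set $Z$ of matrices of order $k$, let $\operatorname{top}_d(Z)$ be the union of the moves in $\mathcal M_d^+$ that are contained in $Z$. It is either empty or a move in $\mathcal M_d^+$. For $d=0$ it is found by inspection. We obtain $\operatorname{top}_{d+1}(Z)$ as the union of the following contributions.

**Chains.** Start with the set $Y$ of all live matrices. Form an automaton with a nonfinal copy of $Y$ and a final copy of $Z$. At $R\in Y$ it executes

$$\operatorname{top}_d\{R':RR'\in Y\cup Z\}$$

and passes to the copies of $RR'$. Delete from $Y$ the matrices at which this set is empty or properness fails. Repeat until nothing changes. If $I$ remains, contribute the chain that starts there.

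This chain contains every chain over $\mathcal M_d^+$ that is contained in $Z$. Indeed, consider the products at the reachable nonfinal states of such a chain. As long as all of them remain in $Y$, their moves are included in ours and their paths to final states are available. So none of them is ever deleted.

**Repeats.** Enumerate the live matrices $B$ and the sets $\Gamma\subseteq S$. Let $Z_b$ consist of the live matrices contained in $B$. Let $Z_x$ consist of the matrices $R$ such that $B^*R\in Z$ and no normal pair of $R$ begins in $\Gamma$. Compute $a=\operatorname{top}_d(Z_b\cup Z_x)$. If $a$ is nonempty and $\operatorname{Rep}(a\cap Z_b,a\cap Z_x)\subseteq Z$, contribute this repeat.

Any repeat $\operatorname{Rep}(b,x)\subseteq Z$ is accounted for by its own $B$ and $\Gamma$. Enlarging $b$ and $x$ to $a\cap Z_b$ and $a\cap Z_x$ changes neither of these, and it adds only branches in $Z$.

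Each call makes $\Lambda^{O(1)}$ calls at the next lower depth. Thus $\operatorname{top}_{3n+1}$ takes time $(k+2)^{O(n^3)}$ times a polynomial in the input size. Apply it to the set of matrices whose triples from $s_0$ all end at $\top$. By Corollary 7, the result is nonempty exactly when $\mathcal M_{3n+1}$ has a winning move of order $k$. Testing all $k\le k_0$ computes $k^*$ in exponential time.

For hardness, it is EXPTIME-hard to decide whether a partially observed agent can avoid an unsafe state forever on all runs [19, 4]. Give every possible transition of such a problem rank 0, replace the unsafe state by $\bot$, and add the outcome $\top$ with rank 0 to every state and control. A safe policy truncated at length $T$ fails with probability at most $(1-1/K)^T$, so $k^*=\infty$. If there is no safe policy, compactness gives an $h$ such that every policy has an unsafe run of length at most $h$. Every plan then fails with probability at least $K^{-h}$, so $k^*=0$. This completes the proof of Theorem 1.

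The algorithm also applies to costs.

**Corollary 9** *Let control $u$ in state $i$ cost $\varepsilon^{e(i,u)}$, with $e(i,u)\in\mathbb Z\cup\{\infty\}$, and let failure cost $\varepsilon^{e_\bot}$, with $e_\bot\in\mathbb Z$. Let $V_{K,T}$ be the least expected total cost that a plan of length at most $T$ can guarantee. For sufficiently large fixed $K$ and $\log^{6n+9}(1/\varepsilon)\le T=O(1/\varepsilon)$, the ratio $\log V_{K,T}/\log\varepsilon$ converges to an element of $\mathbb Z\cup\{\infty\}$. The limit does not depend on $K$ or $T$ and can be computed in exponential time.*

*Proof:* Multiply all costs by a power of $\varepsilon$ so that their exponents are at least 2. Make $\bot$ an ordinary, observed state and introduce a new failure state. Add the latter as an outcome of rank $e(i,u)$ to each pair $(i,u)$. Every control at $\bot$, and a new control `stop` at every state, leads to $\top$ with rank 0 and to the new failure state with rank $e_\bot$.

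An old plan becomes a new one by executing `stop` at its leaves and at $\bot$. A new plan becomes an old one by ending at `stop`. Inserting the added outcomes, or conditioning them away, changes $K$ by a factor of at most 2 for small $\varepsilon$. Their probabilities sum to $O(\varepsilon)$ along any run. Hence the new optimal failure probability $F'$ satisfies $V_{K/2,T}=O(F'_{K,T})$ and $F'_{K,T+1}=O(V_{2K,T})$. Apply Theorem 1 and undo the scaling. □

## 7 Discussion

Bonet and Pearl [3] built their theory on Spohn's rankings [22], and Sabbadin [20] gave a possibilistic model of partially observable decisions. Both optimize a criterion defined on qualitative beliefs. Theorem 1 instead concerns the failure probability of the underlying process. For Markov chains, the principle that ranks determine the orders of magnitude of exit probabilities goes back to Freidlin and Wentzell [11]. Fault-tolerant planning [14] asks for plans that survive a prescribed number of faults.

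The closest technical work is on the value 1 problem for probabilistic automata. Our repeat extends the stabilization in the Markov monoid of Fijalkow, Gimbert and Oualhadj [10] to observations and positive ranks. Fijalkow [7] characterized that monoid by polynomial sequences of words, which the plans of Theorem 2 resemble. Our fixed point for chains follows the usual one for almost-sure reachability [4]. Other decidability results restrict the memory of the agent [1] or the class of POMDPs [8]. Robust POMDPs with prescribed uncertainty sets include ordinary POMDPs, and their undiscounted threshold problems are undecidable [15]. Our environment acts on normal outcomes like a Santha–Vazirani source [21].

Whether ranks can be made arbitrarily large is a limitedness question in the sense of Hashiguchi [13]. Leung [16] treated such questions by stabilization, and Colcombet and Löding [5] developed the theory for trees. The exponential bound in Sect. 5 uses Bojańczyk's game method [2]. What is added here is the preservation of normal pairs and of termination on every branch, which lets the method pass through nested probabilistic loops.

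The assumptions should be kept in view. The upper bound holds for every $K$, and so applies to any fixed choice of coefficients. The lower bound uses a large $K$ and coefficients that depend on the history, so a particular fixed POMDP may allow better plans. It covers coins that the environment can bias, but not exact randomization. Horizons much longer than $1/\varepsilon$, over which the agent can profit from waiting for a rare event, are not covered. We also do not determine the optimal logarithmic factor.

Within these assumptions, the ranks determine the optimal order of magnitude, and a calculus of nesting depth linear in the number of states attains it. The order can be computed in exponential time even when it is infinite.
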